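# Maximal margin classification for orbit spaces: the worst-case capacity of a finite abelian invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite group $G$ of linear isometries turns the unit ball of a Hilbert space into a semi-metric space, in which two points are compared through their orbits. We study how far the capacity bound of Hein, Bousquet and Schölkopf for the Kuratowski embedding can be improved on these spaces. At a fixed margin, at most $O(\log|G|)$ points can be shattered, whatever the dimension. Our main result is that for every finite abelian group, and every margin $\gamma$ below an absolute constant, some action attains this order. For classifiers given by a single ball the worst case is $\Theta(\gamma^{-2}\log|G|)$. Every such group also has an action of dimension $O(\log|G|)$ on which the entropy bound for the Rademacher average is attained up to a constant factor. For long signals of length $L$ modulo cyclic shifts, the capacity at a small fixed margin has order $\log L$. For arbitrary finite groups our lower bound loses a factor $\log\log|G|$.

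*Key words:* Classification, maximum margin, invariance, semi-metric spaces, Rademacher averages, lower bounds.

## 1 Introduction

In many classification problems one object has several equivalent descriptions. A periodic signal, for example, can be recorded from any starting time. The usual way to compare two such objects is to align them as well as possible and then measure their Euclidean distance. If the admissible alignments form a group $G$ of isometries, the result is a semi-metric which vanishes on the orbits of $G$.

This semi-metric is in general not Hilbertian, so it cannot be used directly in a Support Vector Machine. It can be used in the classifier of Hein, Bousquet and Schölkopf [9], which separates the data after the Kuratowski embedding. The connection between semi-metrics and invariances is the subject of their Appendix A. Their Theorem 6 bounds the Rademacher average by an entropy integral, which for $n$ points in a $D$-dimensional ball gives $\sqrt{D/n}$. We ask how much of this bound is due to the dimension and how much to the group.

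One might expect that the group costs nothing. For kernel methods, averaging over a group can reduce the sample size [6,12]. Alignment, however, takes a maximum over the group, as in the max filters of [7]. Sabato and Tishby [16] studied maxima over arbitrary finite sets, called bags, and obtained bounds which are polylogarithmic in the size of the bags.

For arbitrary bags a logarithmic dependence is easily seen to be necessary. One takes orthonormal vectors $z_S$, indexed by sets, and puts $z_S$ into the $i$-th bag when $i\in S$. Orbits cannot be arranged like this, since two orbits which meet are equal.

Other known results do not settle the question either. Ashlagi *et al.* [3] construct abstract metric spaces in which balls with a margin cannot be learned, and Bhusal *et al.* [5] study the ordinary VC dimension of balls. For group quotients there are lower bounds on distortion [10] and, in the case of shifts, on query complexity [2], but these do not produce shattered sets. We know of no earlier lower bound for orbit distances which grows with $|G|$ at a fixed margin.

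We show that at a fixed margin the dimension can be replaced by $\log|G|$. This part uses standard tools. Our main contribution is the converse: for margins below an absolute constant, *every* finite abelian group has an action for which the order $\log|G|$ is attained. The action can be taken in dimension $O(\log|G|)$, so the entropy bound of [9] is sharp even for groups which only change signs of coordinates. For large cyclic groups the lower bound holds for the ordinary shift action on signals. For non-abelian groups we lose a factor $\log\log|G|$. The constants in the lower bounds are absolute but very small.

The idea is to treat the aligning group element as a proof that a training point has a positive label. The proof must have length linear in the number of points, and it must be checked by one inner product. The short probabilistically checkable proofs of [4,8] are too long by a polylogarithmic factor. We remove this factor with a code which works over every finite abelian group.

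Section 2 fixes the setting and reduces the lower bounds to the construction of certain tests. These are built in Section 3 for powers of a group and in Section 4 for all abelian groups. Section 5 contains the resulting capacity bounds.

## 2 The general approach

Logarithms are to base 2. The letters $c,C$ denote positive absolute constants which may change from line to line.

### 2.1 Orbit spaces and their capacity

Let $G$ be a finite group with at least two elements, and put $\lambda=\log|G|$. Let $G$ act by linear isometries on a real Hilbert space $\mathcal H$ with closed unit ball $\mathcal X$. The action need not be faithful. The *orbit semi-metric* is
$$d(x,z)=\min_{g\in G}\|x-gz\|.$$
The Kuratowski embedding sends $x$ to $\Phi_x=d(x,\cdot)-d(0,\cdot)$, in the space of bounded continuous functions on $\mathcal X$ with the supremum norm. By [9, (13)], the largest Rademacher average of the dual unit ball is
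$$R_n(\mathcal H)=\sup_{x_1,\dots,x_n\in\mathcal X}\frac1n E_\sigma\sup_{z\in\mathcal X}\Big|\sum_{i=1}^n\sigma_i\big(d(x_i,z)-\|z\|\big)\Big|.$$
Since $d$ is at most the Euclidean distance, the entropy bound [9, Theorem 6] gives
$$R_n(\mathcal H)\le C\sqrt{\dim\mathcal H/n}.\tag{1}$$

**Definition 1** *Let $0<\gamma\le1$. Points $x_1,\dots,x_m\in\mathcal X$ are shattered with margin $\gamma$ if for all labels $y_i=\pm1$ there are a functional $w$ with $\|w\|\le1$ and $b\in\mathbb R$ such that $y_i(\langle w,\Phi_{x_i}\rangle+b)\ge\gamma$ for all $i$. The largest such $m$ is denoted by $M(\mathcal H,\gamma)$. If only the functions $x\mapsto r-d(x,z)$ with $z\in\mathcal X$, $r\in\mathbb R$ are allowed, we write $M_\circ(\mathcal H,\gamma)$.*

The latter functions describe balls. They are obtained when $-w$ is the evaluation at $z$, so $M_\circ\le M$. Our lower bounds are proved for balls, in two steps:
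$$G\ \longrightarrow\ \text{test of bounded norm}\ \xrightarrow{\ \text{sampling}\ }\ \text{action with a shattered set}.$$

### 2.2 First step: tests on an abelian group

Let $G$ be abelian and let $I$ be a finite set of indices. We consider functions $K(i,S,g)$ of $i\in I$, $S\subseteq I$ and $g\in G$. Such a function is *elementary* if it equals $\alpha(i)\beta(S)\chi(g)$, where $|\alpha|=|\beta|=1$ and $\chi$ is a character of $G$.

An *expansion* of $K$ is a finite sum $K=\sum_t c_tE_t$ with $c_t\ge0$ and elementary $E_t$. Its *weight* is $\sum_tc_t$. The smallest weight defines a norm $\|K\|$. For a function $F$ on a finite abelian group, $\|F\|_A$ denotes the sum of the moduli of its Fourier coefficients. The indicator of a subgroup has $\|F\|_A=1$.

We use four rules.

- **(N1)** $\|KK'\|\le\|K\|\,\|K'\|$, because products of elementary functions are elementary.
- **(N2)** A function of $i$ alone with modulus at most 1 has norm at most 1. It is the mean of two functions of modulus 1.
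- **(N3)** Let $\varphi:G\to Z$ be a homomorphism and let $v(S)\in Z$ be arbitrary. Then $F(\varphi(g)-v(S))$ has norm at most $\|F\|_A$, as one sees by expanding $F$ in characters.
- **(N4)** Extension by zero from a subgroup to $G$ does not increase the norm. Extend each character to $G$ and multiply by the indicator of the subgroup.

**Definition 2** *A test for $m=|I|$ indices is a function $K$ with values in $[0,1]$ such that*
$$\max_gK(i,S,g)\ge\tfrac34\quad\text{if }i\in S,\qquad \max_gK(i,S,g)\le\tfrac14\quad\text{if }i\notin S.$$
*It is exact if the first maximum always equals 1.*

Discarding indices gives a test of no larger norm.

### 2.3 Second step: from a test to a shattered set

**Definition 3** *Let $\tau>0$ and $|I|=m$. An $(m,\tau)$-configuration in $\mathcal H$ consists of unit vectors $x_i$, $i\in I$, and $z_S$, $S\subseteq I$, such that $\max_g\langle x_i,gz_S\rangle$ is at least $5\tau$ for $i\in S$ and at most $3\tau$ for $i\notin S$.*

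A test yields a configuration by Maurey's sampling argument. We regard $\mathbb C^D$ as a real Hilbert space.

**Lemma 1** *Let $K=\sum c_tE_t$ be an expansion of weight $W$ of a test for $m\le\lambda$ indices. Draw $D=\lceil600W^2\lambda\rceil$ terms $\alpha_r\beta_r\chi_r$ independently with probabilities $c_t/W$. Let $G$ act diagonally on $\mathbb C^D$ through $\chi_1,\dots,\chi_D$. With probability at least $1-1/(2|G|)$, this space contains an $(m,1/(8W))$-configuration.*

**Proof** Put $x_i=D^{-1/2}(\overline{\alpha_r(i)})_r$ and $z_S=D^{-1/2}(\beta_r(S))_r$. Then $W\langle x_i,gz_S\rangle$ is a mean of $D$ independent variables in $[-W,W]$ with expectation $K(i,S,g)$. By Hoeffding's inequality it deviates by more than $1/8$ with probability at most $2e^{-D/(128W^2)}$. A union bound over the $m2^m|G|\le|G|^3$ arguments finishes the proof. □

The next lemma holds for all finite groups.

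**Lemma 2** *If $\mathcal H$ contains an $(m,\tau)$-configuration, then*
$$M_\circ(\mathcal H,\tau/2)\ge m,\qquad R_n(\mathcal H)\ge\frac\tau4\min\{1,\sqrt{m/n}\}.$$
*An orthogonal sum of $k$ spaces, each containing an $(m,\tau)$-configuration, contains a $(km,\tau/\sqrt k)$-configuration.*

**Proof** We have $d(x_i,z_S)\le\sqrt{2-10\tau}$ for $i\in S$, and $d(x_i,z_S)\ge\sqrt{2-6\tau}$ otherwise. These two numbers differ by at least $\tau$, which gives the first claim.

For the second, discard indices until $m\le n$. Take a sample consisting of the points $x_i$, each at least $n/(2m)$ times. Let $s_i$ be the sum of the signs at $x_i$, and let $S=\{i:s_i<0\}$. Then
$$\sum_is_i\big(d(x_i,z_S)-d(x_i,z_{I\setminus S})\big)\ge\tau\sum_i|s_i|.$$
Both centers have norm 1, so the supremum over $z$ in $R_n$ is at least $\frac\tau2\sum_i|s_i|$. Khintchine's inequality gives $E|s_i|\ge\sqrt{n/(4m)}$, as required.

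In the orthogonal sum, use the vectors $x_i$ of all summands and the centers $k^{-1/2}(z_{S_1},\dots,z_{S_k})$. □

## 3 Tests for powers of an abelian group

In this section $G=A^N$ with $N$ large. We arrange the indices in a table with polylogarithmically many rows. One part of the test forces the group element to contain the row of $S$ in which $i$ lies. The other part looks up $i$ in that row. A single row is short enough to absorb a polylogarithmic loss.

### 3.1 Reading bits from a group element

**Lemma 3** *On every finite abelian group $Z$ there are $b\ge\frac18\log|Z|$ functions $\rho_r:Z\to[0,1]$ with $\|\rho_r\|_A\le C$ such that $(\rho_r(z))_r$ takes every value in $\{0,1\}^b$.*

We call these functions *readers*.

**Proof** It suffices to treat $Z=\mathbb Z_q$ with $q\ge2$. Fix a smooth $\psi:\mathbb R/\mathbb Z\to[0,1]$ which is 0 within distance $1/6$ of $0$ and 1 within distance $1/6$ of $1/2$. Put
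$$b=\max\{1,\lfloor\tfrac14\log q\rfloor\},\qquad \rho_r(z)=\psi(16^rz/q),\quad 0\le r<b.$$
The Fourier series of $\psi$ converges absolutely, so the norms are bounded.

If $q<16$, use $z=0$ and $z=\lfloor q/2\rfloor$. Otherwise, given bits $v_r$, choose $z/q$ within $1/(2q)$ of $\frac12\sum_rv_r16^{-r}$. Modulo 1, the number $16^rz/q$ is then within $1/30+1/32<1/6$ of $v_r/2$. □

### 3.2 Selecting one of many rows

We let the group element be the coordinatewise product of a word depending on $i$ and a word depending on $S$. This idea comes from the protocol of Aaronson and Wigderson [1], which Rubinstein [14] combined with algebraic geometry codes over a fixed field. For us the number of values of the first word enters the norm of the test, so it must stay bounded for every $A$. The following code has this property. Its distance is estimated by the spectral argument used for expander codes [17].

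**Lemma 4** *For every integer $k\ge1$ there are $c_k,C_k>0$ with the following property. Let $A$ be a nontrivial finite abelian group, let $N\ge C_k$, and let $G=A^N$. Then there are*

- *a finite set $\Omega$, finite abelian groups $Y,Z$, a subgroup $\mathcal C\subseteq Y^\Omega$ isomorphic to a subgroup of $G$, and a homomorphism $\mathrm{out}:\mathcal C\to Z$,*
- *an automorphism $\zeta$ of $Y$ with $\zeta^\ell=\mathrm{id}$, where $\ell\le C_k$, and a set $\mathcal A$ of $h$ maps $\Omega\to\mathbb Z_\ell$,*

*such that:*

*(a) $c_k(\log N)^k\le h\le(\log N)^k$ and $h\log|Z|\ge\frac18\log|G|$.*

*(b) Every nonzero element of $\mathcal C$ is nonzero on at least $|\Omega|/1600$ points.*

*(c) For every family $(v_a)_{a\in\mathcal A}$ in $Z$ there is $f\in Y^\Omega$ such that, for all $a\in\mathcal A$, the word $f_a(\omega)=\zeta^{a(\omega)}f(\omega)$ belongs to $\mathcal C$ and $\mathrm{out}(f_a)=v_a$.*

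**Proof** *The alphabet.* Put $Q=1600$. For one of the two smallest primes $\ell>100kQ$, the $\ell$-primary part of $A$ has order at most $|A|^{1/2}$. Fix this $\ell$ and let $A'$ be the sum of the other primary parts.

Let $\nu=\ell^r$ be the largest power of $\ell$ with
$$N':=(\ell-1)(\ell Q)^{k\nu}\le N.$$
For large $N$ it exists and lies between $c'_k\log N$ and $\log N$, where $c_k'>0$ depends only on $k$. With $\zeta=e^{2\pi\sqrt{-1}/\ell}$, put
$$B=(A')^{\lfloor N/N'\rfloor}\otimes_{\mathbb Z}\mathbb Z[\zeta],\qquad\Omega=\mathbb Z_\ell^{k\nu},\qquad U=\{0,\dots,Q-1\}^{k\nu}\subset\Omega,\qquad Y=B^U.$$
As an additive group $\mathbb Z[\zeta]\cong\mathbb Z^{\ell-1}$. Hence $Y^\Omega$ is isomorphic to a subgroup of $G$, and $\log|Y^\Omega|\ge\frac14\log|G|$.

Multiplication by $\ell$ is invertible on $B$. So is multiplication by $\zeta^s-\zeta^t$ for $s\not\equiv t \pmod \ell$, because $\prod_{s=1}^{\ell-1}(1-\zeta^s)=\ell$. By Fourier inversion, every $f\in Y^\Omega$ has a unique expression
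$$f(\omega)=\sum_{\xi\in\Omega}\zeta^{\xi\cdot\omega}\hat f(\xi),\qquad\hat f(\xi)\in Y.$$

*A code on $U$.* For every prime $p$ there is a matrix over $\mathbb Z_p$ with $|U|/4$ rows and columns indexed by $U$ such that every set of at most $|U|/100$ columns is independent. This is Varshamov's greedy argument: when a column is added, at most $2^{0.09|U|}p^{0.01|U|}<p^{|U|/4}$ vectors are excluded. By the Chinese remainder theorem, one integer matrix has this property modulo all primes dividing $|B|$.

Let $Y_0\subseteq Y$ be its kernel, which is a $\mathbb Z[\zeta]$-submodule. A nonzero $y\in Y_0$ has an integer multiple of some prime order $p$. The columns in the support of that multiple are dependent modulo $p$. Therefore $y$ has more than $|U|/100$ nonzero coordinates.

*The construction.* Split the $k\nu$ coordinates into $k$ blocks of length $\nu$. Let $\mathcal A$ consist of the zero-one vectors with exactly one 1 in each block, and put $a(\omega)=a\cdot\omega$. Thus $h=\nu^k$.

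Let $\pi:\Omega\to(\mathbb Z_\ell^r)^k$ be a linear map sending the $\nu$ unit vectors of the $j$-th block onto the $\nu$ elements of the $j$-th factor. Its restriction to $\mathcal A$ is a bijection.

Write $[s]\in\{0,\dots,\ell-1\}$ for the residue of $s$. Call $(\xi,u)\in\Omega\times U$ *admissible* if
$$kQ\le[\xi\cdot u]\le7\ell/8-kQ.$$
Define
$$Z_\xi=\{y\in Y_0:\ y_u=0\text{ unless }(\xi,u)\text{ is admissible}\}.$$
Among the $h$ fibers of $\pi$, choose a fiber $\Xi$ for which $Z=\bigoplus_{\xi\in\Xi}Z_\xi$ is largest. Let $\mathcal C$ consist of all $f$ such that

- $\hat f(\xi)\in Y_0$ for all $\xi$, and $\hat f(\xi)\in Z_\xi$ for $\xi\in\Xi$,
- $\hat f(\xi)_u=0$ whenever $[\xi\cdot u]>7\ell/8$.

Finally put $\mathrm{out}(f)=(\hat f(\xi))_{\xi\in\Xi}$.

*Proof of (a).* The bounds on $h$ follow from those on $\nu$. For $u\ne0$ and uniform $\xi$, the residue $[\xi\cdot u]$ is uniform. So the proportion of admissible pairs is at least $(1-\frac1Q)(\frac78-\frac2{100})>\frac34$.

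The group $Z_\xi$ is obtained by imposing $|U|/4$ equations with values in $B$ on the admissible coordinates. Consequently
$$h\log|Z|\ge\sum_{\xi\in\Omega}\log|Z_\xi|\ge\Big(\frac34-\frac14\Big)|\Omega||U|\log|B|\ge\frac18\log|G|.$$

*Proof of (b).* Let $f\in\mathcal C$ be nonzero, with support $T\subseteq\Omega$ of density $\mu$. Draw $\omega\in\Omega$, $u\in U$ and $t\in\mathbb Z_\ell$ uniformly and independently. Let $P$ be the probability that both $\omega$ and $\omega+tu$ lie in $T$.

If $\omega\in T$, then $f(\omega)$ is a nonzero element of $Y_0$. So $f(\omega)_u\ne0$ for at least a fraction $1/100$ of the $u$. For such a $u$,
$$f(\omega+tu)_u=\sum_\xi(\zeta^t)^{[\xi\cdot u]}\,\zeta^{\xi\cdot\omega}\hat f(\xi)_u$$
is a nonzero polynomial in $\zeta^t$ of degree at most $7\ell/8$, with coefficients in $B$. Vandermonde determinants in distinct powers of $\zeta$ act invertibly on $B$, so the polynomial vanishes for at most $7\ell/8$ values of $t$. Hence $P\ge\mu/800$.

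For $\xi\neq0$ we have $\Pr_u(\xi\cdot u=0)\le1/Q$. To see this, fix all coordinates of $u$ except one at which $\xi$ is nonzero. The ordinary complex Fourier transform of $1_T$ and Parseval's identity now give
$$P=\sum_\xi|\widehat{1_T}(\xi)|^2\Pr_u(\xi\cdot u=0)\le\mu^2+\mu/1600.$$
Together the two estimates give $\mu\ge1/1600$.

*Proof of (c).* Write $v_a=(v_a(\xi))_{\xi\in\Xi}$ and put
$$f(\omega)=\sum_{a'\in\mathcal A}\sum_{\xi\in\Xi}\zeta^{(\xi-a')\cdot\omega}\,v_{a'}(\xi).$$
In $f_a$ the coefficient $v_{a'}(\xi)\in Y_0$ occurs at the frequency $\eta=\xi+a-a'$. If its $u$-th coordinate is nonzero, then $(\xi,u)$ is admissible. As an integer, $(a-a')\cdot u$ has modulus less than $kQ$, so $[\eta\cdot u]\le7\ell/8$.

Moreover $\eta\in\Xi$ if and only if $\pi(a)=\pi(a')$, that is, $a=a'$. Thus $\hat f_a(\xi)=v_a(\xi)$ for $\xi\in\Xi$. This proves both $f_a\in\mathcal C$ and $\mathrm{out}(f_a)=v_a$. □

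### 3.3 The test

To look up an index within a row we use two published results. The first is the existence of short proofs of proximity.

**Theorem 1** [4,8] *There is an integer $k_0$ such that for every $\delta>0$ there is $q$ with the following property. Every Boolean circuit of size $s\ge2$ has a randomized nonadaptive verifier which reads at most $q$ bits from an input and a proof of length at most $qs(\log s)^{k_0}$. If the circuit accepts the input, some proof is accepted with probability 1. If the input differs from every accepted input in at least a fraction $\delta$ of the positions, every proof is accepted with probability at most $1/2$.*

**Theorem 2** [18] *There are an integer $\kappa$ and $\delta_1>0$ such that, for every $t$, some encoding $\mathrm{Enc}:\{0,1\}^t\to\{0,1\}^{\kappa t}$ has relative distance at least $\delta_1$ and is computed by a circuit of size $O(t)$.*

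By prepending the message, we may assume that it is part of its codeword. Codewords are then recognized in size $O(t)$ by encoding again.

**Proposition 1** *Let $G=A^N$, where $A$ is a nontrivial finite abelian group, $N\ge C$ and $\log|A|\le N$. Then $G$ has an exact test of norm at most $C$ for at least $c\log|G|$ indices.*

**Proof** The group $G$ contains $G_1\oplus G_2$, with both summands equal to $A^{\lfloor N/2\rfloor}$. Put $\lambda_1=\log|G_1|$, so that $N/3\le\lambda_1\le N^2$. Apply Lemma 4 to $G_1$ with $k=k_0+1$, and put
$$t=\Big\lfloor\frac{\lambda_1}{64\kappa h}\Big\rfloor,\qquad I=\mathcal A\times\{1,\dots,t\}.$$
Since $h\le(\log N)^k$, for large $N$ we have $t\ge2$ and $|I|\ge c\log|G|$. By (N4) it suffices to construct the test on $\mathcal C\oplus G_2$. We write $g=(g_1,g_2)$ and $i=(a,j)$.

*Selecting the row.* Lemmas 3 and 4(a) provide $\kappa t$ readers on $Z$. For $S\subseteq I$, let $S_a\in\{0,1\}^t$ be its $a$-th row. Choose $v_a\in Z$ on which the readers return $\mathrm{Enc}(S_a)$. Let $f^S$ be the word which Lemma 4(c) associates with this family. Define
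$$K_1(i,S,g)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\sum_{s\in\mathbb Z_\ell}1[a(\omega)=s]\;1[g_1(\omega)=\zeta^sf^S(\omega)].$$
By (N1)–(N3), $\|K_1\|\le\ell\le C$. The value of $K_1$ is the fraction of positions at which the codewords $g_1$ and $f^S_a$ agree. It is 1 if they are equal, and at most $1-1/1600$ otherwise.

*Looking up the index.* Take a circuit of size $O(t)$ which accepts exactly the pairs $(\mathrm{Enc}(v),\mathrm{Enc}(v'))$ for which $v$ and $v'$ have a 1 in a common position. Let $e_j$ be the $j$-th unit vector. The input
$$\big(\mathrm{Enc}(S_a),\mathrm{Enc}(e_j)\big)\tag{2}$$
is accepted if $i\in S$. Otherwise it has relative distance at least $\delta_1/2$ from every accepted input.

Apply Theorem 1 with $\delta=\delta_1/2$. Since $h\ge c(\log N)^{k_0+1}$ and $t\le N^2$, the proof has length at most
$$Ct(\log t)^{k_0}\le C\lambda_1/\log N\le\lambda_1/8$$
for large $N$. By Lemma 3 we can assign a separate reader on $G_2$ to each bit of the proof.

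Let $K_2(i,S,g)$ be the acceptance probability of the verifier on the following independent random bits:

- the first half of the input has as its means the readers evaluated at $\mathrm{out}(g_1)$,
- the second half of the input is $\mathrm{Enc}(e_j)$,
- the proof has as its means the readers evaluated at $g_2$.

For fixed coins of the verifier, this probability is a sum of at most $2^q$ products of at most $q$ factors. Each factor is a reader, one minus a reader, or a zero-one function of $i$. Hence $\|K_2\|\le C$.

*Combining the two parts.* If $g_1=f_a^S$, the input is deterministic and equals (2). For $i\in S$ we can then choose $g_2$ to encode a valid proof, which gives $K_1K_2=1$.

For $i\notin S$ there are two cases. If $g_1\ne f_a^S$, then $K_1\le1-1/1600$. If $g_1=f_a^S$, then $K_2\le1/2$, since this bound holds for every outcome of the random proof. Therefore $(K_1K_2)^{3200}$ is an exact test, and its norm is bounded by (N1). □

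## 4 Tests for arbitrary abelian groups

A cyclic group contains no subgroup $A^N$ with $A$ nontrivial and $N>1$. It does contain a large box of $\mathbb Z^N$, and a test can be transferred to this box.

**Proposition 2** *Every finite abelian group $G$ with $\lambda\ge C$ has a test of norm at most $C$ for at least $c\lambda$ indices. If $G$ is cyclic, the test has an expansion of weight at most $C$ in which each character carries at most a fraction $|G|^{-1/2}$ of the weight.*

**Proof** Write $G=\bigoplus_j\mathbb Z_{n_j}$ with $2\le n_1\mid n_2\mid\cdots$. Put $p=\lceil\lambda\rceil$, which need not be prime, and $R=4p^2$. Call a factor *large* if $n_j\ge(2R)^2$, and *small* otherwise.

*Case 1: the small factors contribute at least $\lambda/2$ to $\log|G|$.* Their orders form a divisibility chain, so they take at most $2\log(2R)$ values. Put $N=\lceil\sqrt\lambda\rceil$. After discarding fewer than $N$ factors of each order, we obtain a subgroup $A^N$ with
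$$\log|A^N|\ge\lambda/2-N(2\log(2R))^2\ge\lambda/4.$$
Also $\log|A|\le\lambda/N\le N$. Proposition 1 and (N4) give the test.

*Case 2: the large factors contribute at least $\lambda/2$.* This includes all sufficiently large cyclic groups. For a large factor put $t_j=\lfloor\log n_j/(2\log(2R))\rfloor$, and map $\mathbb Z^{t_j}$ to $\mathbb Z_{n_j}$ by
$$s\mapsto\sum_{r=0}^{t_j-1}s_r(2R)^r.$$
Together these maps form a homomorphism $\iota:\mathbb Z^N\to G$, where
$$\frac{\lambda}{8\log(2R)}\le N=\sum_jt_j\le p,\qquad(2R)^N\le|G|^{1/2}.$$
It is injective on the integer points of $(-R,R)^N$. Indeed, a nonzero string of $t_j$ digits of modulus less than $2R$ represents a nonzero integer of modulus less than $(2R)^{t_j}\le n_j$.

Proposition 1 gives an exact test $K$ on $\mathbb Z_p^N$ for at least $cN\log p\ge c\lambda$ indices. Define
$$K'(i,S,\iota(s))=K(i,S,s\bmod p)\prod_{r=1}^N\Big(1-\frac{|s_r|}R\Big),\qquad s\in(-R,R)^N\cap\mathbb Z^N,\tag{3}$$
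and put $K'=0$ at all other elements of $G$. On $\{0,\dots,p-1\}^N$ the product is at least $1-Np/R\ge3/4$. So $K'$ is a test.

It remains to apply the operation (3) to a character $\chi$ of $\mathbb Z_p^N$. Put $F(\iota(s))=\chi(s\bmod p)$ for $s\in\{0,\dots,R-1\}^N$, and $F=0$ elsewhere. The result of the operation is the autocorrelation
$$g\mapsto R^{-N}\sum_{u\in G}F(u+g)\overline{F(u)}.$$
Its Fourier coefficient at a character $\psi$ of $G$ is
$$\frac{\big|\sum_uF(u)\overline{\psi(u)}\big|^2}{R^N|G|}\ \le\ \frac{R^N}{|G|}\ \le\ |G|^{-1/2}.$$
These coefficients are nonnegative, and their sum is the value at $g=0$, which is 1. Substituting them into an expansion of $K$ proves both assertions. □

## 5 Measuring the capacity of orbit spaces

### 5.1 Upper bounds

We use the dual Sudakov inequality [11, Section 3.3]. If $|\cdot|$ is a seminorm on a Euclidean space and $\Gamma$ is a standard Gaussian vector, then the Euclidean unit ball is covered by $\exp(C(E|\Gamma|)^2/\varepsilon^2)$ sets of $|\cdot|$-diameter at most $\varepsilon$. To handle small distances we center at the nearest data point, as is done for terminal embeddings [13].

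**Lemma 5** *Let $x_1,\dots,x_n\in\mathcal X$, and give $\mathbb R^n$ the norm $(\frac1n\sum_iv_i^2)^{1/2}$. The set of vectors $(d(x_i,z))_i$, $z\in\mathcal X$, is a union of $n$ sets whose covering numbers at every scale $0<\varepsilon\le2$ are at most $\exp(C\lambda/\varepsilon^2)$.*

**Proof** Every orbit in $\mathcal X$ meets one of the sets
$$\mathcal X_j=\{z\in\mathcal X:\|z-x_j\|\le\|z-gx_i\|\text{ for all }i,g\}.$$
Fix $j$ and $z,z'\in\mathcal X_j$. Put $r=\|z-x_j\|$, $r'=\|z'-x_j\|$ and $x=gx_i$. Then
$$\|x-z\|^2-\|x-z'\|^2=r^2-r'^2-2\langle x-x_j,z-z'\rangle.$$
We have $\|x-z\|\ge r$, and hence $\|x-x_j\|\le2\|x-z\|$. The same holds for $z'$. Dividing by $\|x-z\|+\|x-z'\|$, when this is nonzero, gives
$$\big|\|x-z\|-\|x-z'\|\big|\le|r-r'|+2|\langle e_{i,g},z-z'\rangle|.$$
Here $e_{i,g}$ is the unit vector along $gx_i-x_j$, or zero if $gx_i=x_j$.

The vectors associated with $z$ and $z'$ are therefore at distance at most $|r-r'|+2|z-z'|_j$, where
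$$|v|_j^2=\frac1n\sum_i\max_g\langle e_{i,g},v\rangle^2.$$
This seminorm depends only on the projection onto the span of the $e_{i,g}$, and there $E|\Gamma|_j^2\le C\lambda$. Apply the dual Sudakov inequality to $z$, and cover the range $[0,2]$ of $r$ by short intervals. □

**Theorem 3** *For every finite group $G$ with $|G|\ge2$, every action on $\mathcal H$, every $n$ and every $0<\gamma\le1$,*
$$R_n(\mathcal H)\le C\sqrt{\frac\lambda n}\,\log\Big(2+\frac n\lambda\Big),\qquad M_\circ(\mathcal H,\gamma)\le\frac{C\lambda}{\gamma^2},\qquad M(\mathcal H,\gamma)\le\frac{C\lambda}{\gamma^2}\log^2\frac2\gamma.$$

**Proof** Since $R_n\le1$, we may assume $n\ge\lambda$ in the first bound. The term $\|z\|$ contributes at most $n^{-1/2}$. On each of the $n$ sets of Lemma 5, Dudley's chaining stopped at scale $\alpha=\sqrt{\lambda/n}$ bounds the expected supremum by
$$C\alpha+C\sqrt{\lambda/n}\int_\alpha^2\frac{d\varepsilon}\varepsilon.$$
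Each supremum changes by at most $4/n$ when one sign changes. By the bounded differences inequality, taking the maximum over the $n$ sets adds at most $C\sqrt{(\log n)/n}$. This term is absorbed, because $\log n\le\lambda+\log(2+n/\lambda)$.

Next suppose that balls shatter $m$ points with margin $\gamma$. The thresholds $r$ may be taken in $[-1,3]$. By the Gilbert–Varshamov bound there are at least $e^{m/8}$ labelings which pairwise differ in at least $m/4$ places. The corresponding vectors $(r-d(x_i,z))_i$ are $\gamma$-separated. Lemma 5 gives
$$e^{m/8}\le m\,(C/\gamma)\exp(C\lambda/\gamma^2),$$
which proves the second bound.

Finally suppose that hyperplanes shatter $m$ points. Since $\|\Phi_x\|_\infty\le1$, a nonconstant labeling forces $|b|\le1$. For a constant labeling we may take $w=0$ and $|b|=1$. Hence $R_m(\mathcal H)\ge\gamma-m^{-1/2}$, and the third bound follows from the first. □

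### 5.2 Lower bounds

We can now prove the main result.

**Theorem 4** *There are absolute constants $c,C,\gamma_0>0$ such that the following holds for every finite abelian group $G$ with $|G|\ge2$.*

*(a) For every $0<\gamma\le\gamma_0$ there is a finite-dimensional action with*
$$M_\circ(\mathcal H,\gamma)\ge c\,\gamma^{-2}\log|G|.$$

*(b) There is an action with $\dim\mathcal H\le C\log|G|$ and $M_\circ(\mathcal H,\gamma_0)\ge c\log|G|$ such that, for all $n$,*
$$R_n(\mathcal H)\ge c\min\Big\{1,\sqrt{\log|G|/n}\Big\}.$$

**Proof** For large $\lambda$, take the test of Proposition 2 and discard indices until $m\le\lambda$. Lemma 1 gives an $(m,\tau)$-configuration in dimension at most $C\lambda$, where $m\ge c\lambda$ and $\tau$ is at least an absolute constant $\tau_0>0$.

For bounded $\lambda$, the trivial action on $\mathbb R$ has a $(1,1/5)$-configuration, with $x_1=1$ and centers $\pm1$. So the same conclusion holds for all $G$ after adjusting the constants.

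Put $\gamma_0=\tau_0/2$. Lemma 2 gives (b). Applied to $k=\lfloor(\tau/(2\gamma))^2\rfloor$ orthogonal copies, it gives (a). □

Part (a) matches the bound on $M_\circ$ in Theorem 3. Part (b) matches (1) for all $n\ge\log|G|$, so on these spaces the entropy bound of [9] can be improved by at most a constant factor. For $G=\mathbb Z_2^N$ all characters are real, and the action only changes signs of coordinates.

In Theorem 4 we were free to choose the action. For cyclic groups the natural action already attains the bound.

**Theorem 5** *Let $\mathbb Z_L$ act on $\mathbb R^L$ by cyclic shifts. If $L\ge C$ and $L^{-1/10}\le\gamma\le\gamma_0$, then*
$$c\,\gamma^{-2}\log L\le M_\circ(\mathbb R^L,\gamma)\le C\gamma^{-2}\log L.$$
*For every fixed $\gamma\le\gamma_0$, the number $M(\mathbb R^L,\gamma)$ has order $\log L$ as $L\to\infty$.*

**Proof** The upper bounds are in Theorem 3. For the lower bound, use the expansion which Proposition 2 provides for cyclic groups, and let $\tau=1/(8W)$ for its weight $W$. Perform the sampling of Lemma 1 independently $k=\lfloor(\tau/(2\gamma))^2\rfloor\le L^{1/5}$ times. All trials succeed with probability at least $1-k/(2L)$.

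In total we draw $J\le CL^{1/5}\log L$ characters. The probability that one of them is real, or that two are equal or conjugate, is at most $(J^2+2J)L^{-1/2}$. This tends to zero. Fix an outcome in which all trials succeed and none of these coincidences occurs. Then
$$(v_r)_{r\le J}\longmapsto\Big(\sqrt{2/L}\;\mathrm{Re}\sum_rv_r\chi_r(u)\Big)_{u\in\mathbb Z_L}$$
is a real linear isometry from $\mathbb C^J$ into $\mathbb R^L$ which turns the diagonal action into the shift. Lemma 2 finishes the proof. □

For non-abelian groups we need a theorem of Sabatini.

**Theorem 6** [15] *Every finite group $G$ with $|G|\ge4$ has a nilpotent subgroup of class at most 2 and order at least $|G|^{c/\log\log|G|}$.*

**Corollary 1** *Every finite group $G$ with $|G|\ge4$ has, for each $0<\gamma\le\gamma_0$, an action with*
$$M_\circ(\mathcal H,\gamma)\ge\frac{c\log|G|}{\gamma^2\log\log|G|}.$$

**Proof** Let $P$ be the subgroup in Theorem 6. Both $[P,P]$ and $P/[P,P]$ are abelian, and one of them has order at least $|P|^{1/2}$. Thus some subgroup $G_0\subseteq G$ has an abelian quotient $A$ with $\log|A|\ge c\lambda/\log\lambda$.

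Take the configuration for $A$ from the proof of Theorem 4(a), and induce the action from $G_0$ to $G$. Place all vectors in the summand belonging to the identity coset. Then $\langle x_i,gz_S\rangle=0$ for $g\notin G_0$, so the vectors still form a configuration. Apply Lemma 2. □

**Remark 1** These lower bounds apply to every learning algorithm. Take the uniform distribution on $m$ shattered points and a uniformly random labeling. Every labeling is realized by a ball with the stated margin. After $n$ examples, any algorithm has expected error at least $\frac12(1-n/m)$, since the labels of the unseen points remain uniform.

**Remark 2** The preprocessing by metric transforms proposed in [9, Section 2.1] does not remove the effect for strictly increasing transforms. Let $F$ be concave and strictly increasing with $F(0)=0$, as in both examples given there. By concavity, a gap $\tau_0$ between distances in $[0,2]$ becomes a gap of at least $F(2)-F(2-\tau_0)$. So the points of Theorem 4(b) are still shattered under $F(d)$, with a margin depending only on $F$.

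## 6 Conclusion and perspectives

For the Kuratowski classifier on the unit ball modulo a finite abelian group, the worst-case capacity at a small fixed margin has order $\log|G|$. The dimension in the bound of [9] can therefore be replaced by the logarithm of the order of the group, and by no smaller function of the group. For cyclic shifts this is an exponential improvement, while for suitable groups of sign changes the original bound is already sharp.

Three questions remain open. For general hyperplanes, as opposed to balls, our bounds differ by a factor $\log^2(2/\gamma)$ as the margin tends to zero. For non-abelian groups they differ by a factor $\log\log|G|$, and we do not know which side is correct for the symmetric groups. Finally, our results concern classifiers built from distance functions. We have not determined the smallest capacity among all isometric embeddings of an orbit space.
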